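\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,indentfirst}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title{Conditional parallel lower bounds for minimum weight set cover with small neighborhood property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum weight set cover with the $\tau$-small neighborhood cover ($\tau$-SNC) property has a sequential $\tau$-approximation. The parallel algorithm of Ran, Zhang and Zhang nearly matches this ratio, but its number of rounds is polynomial in the layer depth $L$. We show that such a dependence is necessary, assuming that some problem in P needs Boolean circuits of more than subpolynomial depth. Under this assumption, no algorithm finds a $(\tau+1)$-approximate cover in $L^{o(1)}2^{\tau^{O(1)}}(\log n)^{O(1)}$ rounds on $n^{O(\tau)}$ machines, where $n$ is the instance size. In contrast, the optimal weight can be estimated within $\tau+1$ in $(\tau\log n)^{O(1)}$ rounds. For ratio $(1+\varepsilon)\tau$ measured against the linear relaxation, we also show that a dependence $L^\alpha$ with $\alpha<1$ would speed up all deep circuits. In both results $\tau$ is part of the input and grows slowly on the hard instances. The case of fixed $\tau$ is left open.
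\end{abstract}

\section{Introduction}

This paper proves lower bounds for parallel approximation of the \emph{minimum weight set cover} (MinWSC) problem on set systems with the \emph{small neighborhood cover} (SNC) property.

Agarwal {\it et al.} \cite{ACCRS} introduced the $\tau$-SNC property to treat vertex cover, interval cover, tree cover and related problems in one framework. They gave a sequential primal-dual $\tau$-approximation. Their parallel algorithm peels the elements in $L$ layers and runs in polylogarithmic time when $L$ is logarithmic. In general $L$ can be as large as the number of elements.

There are two reasons to hope that $L$ could be removed while keeping a ratio close to $\tau$. When every element lies in at most $\tau$ sets, such a ratio is achievable in polylogarithmic time \cite{KVY}. Moreover, on every $\tau$-SNC system the linear relaxation is within a factor $\tau$ of the optimum, and it can be solved approximately in polylogarithmic time \cite{LN}. We show that, unless all of P has shallow circuits, $L$ nevertheless cannot be removed from the known round bound.

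\subsection{Related work}

The parallel algorithm of \cite{ACCRS} has ratio $O(\tau^2)$. Ran, Zhang and Zhang \cite{RZZ} improved this to $(1+3\varepsilon)\tau$, using
\[
O\big(L\log_{1+\varepsilon}(n^3/\varepsilon^2)+\tau^32^\tau L^2\log n\big)
\]
rounds on $n^{O(\tau)}$ machines. With $\varepsilon=1/(3\tau)$ this is ratio $\tau+1$ in $2^{O(\tau)}L^2\log n$ rounds. They left open the question from \cite{ACCRS} of whether $L^2$ can be replaced by $L$. Both papers analyze the ratio through the linear relaxation.

Vertex cover in $\tau$-uniform hypergraphs has the $\tau$-SNC property. Hence ratio $\tau-1-\varepsilon$ is NP-hard for $\tau\ge3$ \cite{DGKR}, and so is ratio $\tau-\varepsilon$ assuming hardness of Unique Games \cite{KR}. These results say nothing about ratios above $\tau$, which are achievable in polynomial time. For polynomial-time algorithms, Feige and Jozeph \cite{FJ} studied the difference between estimating an optimum and finding an approximate solution.

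We use the multilayered PCP and the long code analysis of Dinur, Guruswami, Khot and Regev \cite{DGKR}, and a Ramsey coloring of Pudl\'ak, R\"odl and Wesley \cite{PRW}. We also need circuits that tolerate adversarial faults. For fault-tolerant computation with codes, and its relation to PCPs, see \cite{GS,Spi,ABGNV}. Our faults may fill entire time steps, so we include a proof of the version that we need. It draws on low-degree testing and tensor encodings \cite{ALMSS}, layer-by-layer arithmetization \cite{GKR}, and subsampling of tests \cite{GSu}. Using depth-robust graphs to force sequential work comes from \cite{MMV}, and updatable PCPs appear in \cite{NPR}.

\subsection{Our Contributions}

Our main result, Theorem \ref{thm:main}, concerns any ratio $\tau+\tau^{1-\gamma}$ with fixed $0<\gamma\le1$, in particular $\tau+1$. Suppose an algorithm achieves this ratio for all $\tau$ in $2^{\tau^{O(1)}}(\log n)^{O(1)}$ rounds on $n^{O(\tau)}$ machines. Then every problem in P has circuits of depth $2^{(\log\log N)^{O(1)}}$ on inputs of length $N$. If an extra factor $L^{o(1)}$ is allowed in the rounds, the depth is still $N^{o(1)}$. Barring this collapse, the bound of \cite{RZZ} must contain a power of $L$, and finding a $(\tau+1)$-approximate cover is harder in parallel than estimating the optimum within the same factor.

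Theorem \ref{thm:lp} addresses the exponent of $L$ for algorithms with ratio $(1+\varepsilon)\tau$ against the linear relaxation. It allows any elementary dependence on $\tau$ and any polynomial dependence on $1/\varepsilon$ and $\log n$. An exponent $\alpha<1$ would turn every circuit of size $N$ and depth $D$ into one of quasipolynomial size and depth $D^\alpha(\log N)^{O(1)}$. In this sense the linear dependence asked for in \cite{ACCRS,RZZ} is the best one can hope for.

The hard instances have $\tau=(\log\log N)^{O(1)}$ and $\tau=(\log^*N)^{O(1)}$, respectively. Thus the theorems do not exclude a separate NC algorithm for each fixed $\tau$.

Since the optimum is easy to estimate, a gap reduction alone cannot prove these results. The cover itself has to reveal a computation. The main new ingredient is a gadget that does this within the SNC property. We color the $\rho$-subsets of a block of sets with $0$ and $1$ so that every $(\rho+1)$-subset contains both colors. A cover simulates a gate by buying $\rho$ sets whose color is the output of the gate. A wrong output costs one more set. The Ramsey property makes the SNC parameter of the gadget equal to the number of sets that a correct simulation uses. A ratio close to $\tau$ therefore leaves room for very few wrong gates.

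Section \ref{sec:pre} contains definitions and quoted results. Section \ref{sec:lb} proves the lower bounds. Section \ref{sec:net} builds the fault-tolerant networks they use, and Section \ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

A MinWSC instance consists of a ground set $X$ and an indexed family of subsets with nonnegative rational weights. We write $n$ for its encoding length, $\OPT$ for the least weight of a cover, and $\LP$ for the least weight of a fractional cover.

\begin{definition}[$\tau$-SNC and layer depth \cite{ACCRS}]
Let $e\in X'\subseteq X$. The element $e$ is \emph{$\tau$-SNC in $X'$} if every family of sets containing $e$ has a subfamily of at most $\tau$ sets covering the same elements of $X'$. The system is \emph{$\tau$-SNC} if every nonempty $X'$ has such an element. Its \emph{layer depth} $L$ is the number of steps needed to empty $X$, when each step deletes all elements that are $\tau$-SNC in the current ground set.
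\end{definition}

An element that is $\tau$-SNC in $X'$ remains so in subsets of $X'$. If $e$ is not $\tau$-SNC in $X'$, then passing to a minimal subfamily gives more than $\tau$ sets containing $e$, each with an element of $X'$ that lies in none of the others.

Circuits have fan-in two and may be nonuniform. The only property of the parallel model we use is that a round on $P\ge n$ machines can be simulated by a circuit of size $P^{O(1)}$ and depth $(\log P)^{O(1)}$. Algorithms may be randomized with success probability $2/3$. The resulting circuits are made deterministic by taking a majority of $O(N)$ runs and fixing the random bits. Throughout, $N$ is sufficiently large, and \emph{shallow} means of depth $(\log N)^{O(1)}$.

\begin{definition}[robust network]
A \emph{network} is a directed acyclic graph of bounded in-degree. Each node $v$ has a positive weight $\omega(v)$ and a function $\varphi_v$ that computes a \emph{symbol} (a bit string of fixed length) from the symbols of its in-neighbors. At a source, $\varphi_v$ is a constant. The network is \emph{Boolean} if symbols are single bits and in-degrees are at most two.

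A \emph{run} assigns an arbitrary symbol to every node. A node is \emph{faulty} if its symbol differs from $\varphi_v$ of the symbols assigned to its in-neighbors. In an \emph{$\varepsilon$-run}, the faulty nodes have at most an $\varepsilon$ fraction of the weight.

Let $\Psi$ be a Boolean function of at most $N$ bits. An \emph{$\varepsilon$-robust network for $\Psi$} has $2^{(\log N)^{O(1)}}$ nodes and weights proportional to integers of $(\log N)^{O(1)}$ bits. Only its source constants depend on the input $x$, and they are computed by shallow circuits. Some shallow circuit, the \emph{decoder}, outputs $\Psi(x)$ when given $x$ and any $\varepsilon$-run.
\end{definition}

The next lemma is proved in Section \ref{sec:net}.

\begin{lemma}\label{lem:net}
$(i)$ A function with a circuit of size $N$ and depth $D$ has a $(\log N)^{-O(1)}$-robust Boolean network of depth $D(\log N)^{O(1)}$.

$(ii)$ A language in {\rm P}, restricted to inputs of length $N$, has a $(\log\log N)^{-O(1)}$-robust Boolean network of depth $N^{O(1)}$.
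\end{lemma}

We quote five results. The first follows from the tower lower bound on the Ramsey number $R_\rho(\rho+1,\rho+1)$.

\begin{lemma}[\cite{PRW}]\label{lem:ramsey}
For some $\rho$ with $2\le\rho=O(\log^*N)$, there is a coloring $\chi$ of the $\rho$-subsets of $[N]$ by $\{0,1\}$ such that every $(\rho+1)$-subset contains $\rho$-subsets of both colors.
\end{lemma}

A \emph{multilayered label cover} has variable classes $Y_1,\dots,Y_l$ with label sets $R_1,\dots,R_l$. A constraint joins $y\in Y_i$ to $z\in Y_j$, where $i<j$. It is a map $\pi\colon R_i\to R_j$, and is satisfied when it sends the label of $y$ to the label of $z$.

\begin{lemma}[{\cite[Theorem 3.3]{DGKR}}]\label{lem:lc}
Fix a language in {\rm NP}. Given $l$, $\sigma\in(0,1/2)$ and an input $x$ of length $N$, there is a multilayered label cover with the following properties.
\begin{enumerate}
\item If $x$ is in the language, some labeling satisfies every constraint. Otherwise no labeling satisfies more than a $\sigma$ fraction of the constraints between any two classes.
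\item Given subsets of density at least $\delta$ in $\lceil2/\delta\rceil$ different classes, some two of them span at least a $\delta^2/4$ fraction of the constraints between their classes.
\end{enumerate}
It has size $N^{O(l\log(1/\sigma))}$ and label sets of size $\sigma^{-O(l)}$, and it is computable from $x$ in depth $(l\log(1/\sigma)\log N)^{O(1)}$.
\end{lemma}

The last sentence records the cost of the construction in \cite{DGKR}. That construction applies the logarithmic-space reduction of the PCP theorem \cite{ALMSS}, takes $O(\log(1/\sigma))$ parallel repetitions \cite{Raz}, and forms $l$-tuples.

\begin{lemma}[{\cite[Lemma 2.5 and its proof]{DGKR}}]\label{lem:int}
Let $s\ge2$, $q<1$ and $\xi=q-1/s>0$. Suppose any $s$ members of a family $\mathcal A\subseteq2^R$ have at least $t$ common points. A random set that omits each point independently with probability $q$ belongs to $\mathcal A$ with probability at most $e^{-2t\xi^2}/(1-e^{-2s\xi^2})$.
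\end{lemma}

Distances between functions are relative Hamming distances. For $f\colon\F_p^m\to\F_p$ and a degree bound $d$, let $\Delta(f)$ be the distance from $f$ to the polynomials of total degree at most $d$. Let $e(f)$ be the average of $\min\{1/4,\Delta(f|_\Lambda)\}$ over all parametrized lines $\Lambda$.

\begin{lemma}[low-degree test \cite{ALMSS}]\label{lem:ldt}
There is a constant $c_0\ge1$ such that, if $p\ge c_0d^3$, then $e(f)\le\Delta(f)\le c_0e(f)$.
\end{lemma}

\begin{lemma}[Schnitger \cite{Sch}; see also \cite{BCLS}]\label{lem:dag}
There is a constant $c_1>0$ such that, for every $H$, some acyclic graph of bounded in-degree with $H^{O(1)}$ vertices retains a path on $H$ vertices after any $c_1$ fraction of its vertices is deleted.
\end{lemma}

\section{Lower bounds for MinWSC with $\tau$-SNC}\label{sec:lb}

\subsection{Reduction}

Start from a robust Boolean network for $\Psi$. Subdivide every arc $u\to v$ by a node of weight $\omega(v)$ that copies its input. This loses a factor of at most three in robustness. Color the old nodes $0$, and color the new nodes $1$ or $2$ according to which input of $v$ they carry. Now every node and its in-neighbors have pairwise distinct colors.

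Normalize the total weight to one, and let the resulting network be $\varepsilon_0$-robust, with $1/\varepsilon_0$ an integer. Take $\rho$ and $\chi$ from Lemma \ref{lem:ramsey}, and put
\[
b=3\rho+2,\qquad \zeta=\frac{\varepsilon_0}{33\rho^2}.
\]

Let $r$ be an integer with $\rho<r\le N$, to be chosen later. Every node $v$ gets two \emph{blocks} $O_v$ and $C_v$, each consisting of $r$ \emph{items} numbered by $[r]$. The \emph{mass} of $O_v$ is $\rho$, and the mass of $C_v$ is $1$. Put $Q_v=O_v\cup C_v$. For $J\subseteq Q_v$, let $\val(J)=\chi(J\cap O_v)$ if $|J\cap O_v|=\rho$, and let $\val(J)=0$ otherwise. A set $T$ of items thus defines the run $v\mapsto\val(T\cap Q_v)$.

A \emph{gadget} $g$ has a union of blocks $V_g$, a family of \emph{forbidden} subsets of $V_g$, a time, and a price $\kappa_g$. Its \emph{rank} $b_g$ is the total mass of its blocks. A node $v$ of depth $j$ has two gadgets.

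\begin{itemize}
\item The \emph{gate gadget} has $V_g=O_v\cup\bigcup_{u\to v}Q_u$, time $2j$ and price $\omega(v)$. Its forbidden sets are the sets $A\cup\bigcup_{u\to v}J_u$ with $J_u\subseteq Q_u$, $|J_u|=\rho+1$, $A\subseteq O_v$, and
\[
|A|<\rho,\qquad\text{or}\qquad |A|=\rho\ \text{ and }\ \chi(A)\ne\varphi_v\big((\val(J_u))_{u\to v}\big).
\]
\item The \emph{padding gadget} has $V_g=Q_v$, time $2j+1$ and price $\rho\sum_{v\to v'}\omega(v')$. Its forbidden sets are all subsets of size at most $\rho$.
\end{itemize}

The \emph{edges} of $g$ are the sets $V_g\setminus F$ with $F$ forbidden. A set $T$ \emph{satisfies} $g$ if it meets all edges of $g$, that is, if $T\cap V_g$ lies in no forbidden set. The weight $w(a)$ of an item $a$ is the sum of $\kappa_g$ over the gadgets with $a\in V_g$. The possible ranks are $\rho$, $\rho+1$, $2\rho+1$ and $b$, and
\[
B:=\sum_g\kappa_gb_g\le b+2\rho(\rho+1)\le5\rho^2.
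\]

Our instances are built from many copies of the items.

\begin{definition}[lift]
A \emph{$\tau$-lift} is a MinWSC instance of the following form. There is a finite set $I$ of \emph{copies} with a probability measure $\nu$. For every copy $i$ and item $a$ there is a set $S_{i,a}$ of weight $\nu(i)w(a)$. Every element is specified by a gadget $g$ and a nonempty list of at most $\tau/b_g$ pairs $(i,F)$, with $F$ forbidden for $g$. It belongs to $S_{i,a}$ exactly when $a\in V_g\setminus F$ for some pair $(i,F)$ in its list.
\end{definition}

Given a cover of a lift, let $T_i$ consist of the items $a$ for which $S_{i,a}$ is chosen. Copy $i$ \emph{fails} $g$ if $T_i$ does not satisfy $g$.

\subsection{Analysis}

An edge $E$ \emph{isolates} $a$ in $T$ if $E\cap T=\{a\}$. The next lemma is where the coloring is used.

\begin{lemma}\label{lem:iso}
Let $T\subseteq V_g$. If every item of $T$ is isolated in $T$ by an edge of a gadget whose time is at most that of $g$, then $|T|\le b_g$.
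\end{lemma}

\begin{proof}
Let $g$ be the padding gadget of $v$. The only available edges that meet $Q_v$ come from the two gadgets of $v$. If a padding edge isolates an item, then $|T|\le\rho+1$, since it omits at most $\rho$ items. Otherwise all items are isolated by gate edges, so $T\subseteq O_v$. A gate edge omits at most $\rho$ items of $O_v$, so again $|T|\le\rho+1$.

Now let $g$ be the gate gadget of a node $v$ with $k\le2$ in-neighbors. Then $b_g=\rho+k(\rho+1)$.

Suppose $T\cap O_v=\emptyset$, and let $u\to v$. An edge that meets $Q_u$ either is a gate edge of $u$ or omits at most $\rho+1$ items of $Q_u$. The preceding argument gives $|T\cap Q_u|\le\rho+2$. Hence $|T|\le k(\rho+2)\le b_g$, because $k\le\rho$.

Suppose instead that $a\in T\cap O_v$. The only available edges that meet $O_v$ are those of $g$. So $T\setminus\{a\}$ lies in a forbidden set, and $|T|\le b_g+1$. Assume equality. Then, for every $a\in T\cap O_v$, the set $T\setminus\{a\}$ is itself a forbidden set of size $b_g$. It follows that $|T\cap O_v|=\rho+1$, and that all these forbidden sets have the same parts $J_u=T\cap Q_u$. Hence no $\rho$-subset of $T\cap O_v$ has color $\varphi_v((\val(J_u))_u)$. This contradicts Lemma \ref{lem:ramsey}.
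\end{proof}

\begin{lemma}\label{lem:snc}
Every $\tau$-lift is $\tau$-SNC. If the network has depth $D'$, then $L\le2D'+2$.
\end{lemma}

\begin{proof}
Give each element the time of its gadget. Let $e$ be an element of gadget $g$, and let $X'$ consist of the elements whose time is at most that of $e$. Suppose $e$ is not $\tau$-SNC in $X'$. Then more than $\tau$ sets contain $e$ and have private elements in $X'$. They lie in at most $\tau/b_g$ copies, so some copy $i$ holds more than $b_g$ of them. Let $T\subseteq V_g$ be the corresponding items.

Let $a\in T$, and let $g'$ be the gadget of the private element of $S_{i,a}$. The list of that element has a pair $(i,F)$ with $a\in V_{g'}\setminus F$. By privacy, this edge isolates $a$ in $T$. This contradicts Lemma \ref{lem:iso}.

Thus in any subset of the ground set, all elements of the latest time are $\tau$-SNC. Both assertions follow.
\end{proof}

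\begin{lemma}\label{lem:cost}
Suppose a cover of a lift has weight at most $(1+3\zeta)B$, and each gadget is failed by copies of total measure at most $\zeta$. Then some $T_i$ defines an $\varepsilon_0$-run.
\end{lemma}

\begin{proof}
For a set $T$ of items, put $n_u=|T\cap Q_u|-\rho-1$ and
\[
Z_v=|T\cap O_v|-\rho+(\rho+1)\sum_{u\to v}n_u .
\]
The choice of prices gives $w(T)-B=\sum_v\omega(v)Z_v$. Always $Z_v\ge-\rho-2(\rho+1)^2\ge-5\rho^2$.

Call $v$ \emph{regular} if $T$ satisfies the gate gadget of $v$ and the padding gadgets of its in-neighbors. Let $v$ be regular, so that $n_u\ge0$ for all $u\to v$. If some $n_u\ge1$, then $Z_v\ge1$. Otherwise every $T\cap Q_u$ has size $\rho+1$. The gate gadget then forces either $|T\cap O_v|>\rho$, or $|T\cap O_v|=\rho$ with the correct color. Hence $Z_v\ge0$, and $Z_v\ge1$ if $v$ is faulty.

The weight of the faulty nodes is therefore at most
\[
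w(T)-B+(5\rho^2+1)\,\omega(\{v\colon v\text{ is not regular}\}).
\]
Take $T=T_i$ with $i$ drawn from $\nu$. Each node is irregular with probability at most $3\zeta$. The expectation is at most $3\zeta B+18\rho^2\zeta\le33\rho^2\zeta=\varepsilon_0$.
\end{proof}

These lemmas suffice for guarantees against the linear relaxation. Call a function \emph{elementary} if it is bounded by a tower of exponentials of fixed height.

\begin{theorem}\label{thm:lp}
Fix $0\le\alpha<1$ and an elementary function $h$. Suppose a parallel algorithm, given $\tau$, $\varepsilon$ and a $\tau$-SNC instance, finds a cover of weight at most $(1+\varepsilon)\tau\,\LP$ in
\[
L^\alpha h(\tau)(\varepsilon^{-1}\log n)^{O(1)}
\]
rounds on $(n/\varepsilon)^{h(\tau)}$ machines. Then every circuit of size $N$ and depth $D$ has an equivalent circuit of size $2^{(\log N)^{O(1)}}$ and depth $D^\alpha(\log N)^{O(1)}$.
\end{theorem}

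\begin{proof}
Use the network of Lemma \ref{lem:net}$(i)$, so that $1/\zeta=(\log N)^{O(1)}$. Let $\tau$ be the product of the four possible ranks, and let $r=b(1+1/\zeta)$. Take $\tau/\zeta$ copies with the uniform measure. For each gadget $g$, make an element from every list of exactly $\tau/b_g$ pairs whose copies are distinct. This lift has $n=2^{(\log N)^{O(1)}}$ and $L\le D(\log N)^{O(1)}$, and a shallow circuit computes it from $x$.

Give $S_{i,a}$ the fractional value $\mu/(\tau(r-b))$, where $\mu$ is the mass of the block of $a$. A forbidden set has at most $b$ items. So each pair in a list contributes at least $b_g/\tau$, and we have a fractional cover. Thus
\[
\LP\le\frac{r}{r-b}\cdot\frac B\tau=(1+\zeta)\frac B\tau .
\]
With $\varepsilon=\zeta$, the algorithm returns a cover of weight at most $(1+3\zeta)B$. Fewer than $\tau/b_g$ copies fail $g$, since otherwise they would specify an uncovered element. By Lemma \ref{lem:cost}, some copy defines an $\varepsilon_0$-run. A shallow circuit finds such a copy and applies the decoder. Finally, $h(\tau)\le\log N$ because $\tau=(\log^*N)^{O(1)}$.
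\end{proof}

To compare with $\OPT$ we need an integral cover of weight about $B/\tau$ that the algorithm cannot exploit. We obtain it by adapting the long code reduction of \cite{DGKR}. A label will select both a block and an item in that block.

\begin{lemma}\label{lem:lift}
Use the network of Lemma \ref{lem:net}$(ii)$, and let $8b/\zeta\le\tau\le(\log\log N)^{O(1)}$. A circuit of depth $2^{(\log\log N)^{O(1)}}$ computes from $x$ a $\tau$-lift with $\log n\le2^{(\log\log N)^{O(1)}}$ such that:

$(i)$ if $\Psi(x)=1$, then $\OPT\le(1+\zeta)B/\tau$;

$(ii)$ if $\Psi(x)=0$, then in every cover each gadget is failed by copies of total measure at most $\zeta$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:lc} to $x$ with $l=\lceil40/\zeta^2\rceil$ and a value $\sigma=2^{-\tau^{O(1)}}$ fixed at the end of the proof. Choose $r=2^{\tau^{O(1)}}\le N$ so that every label set is a subset of $[r]$.

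The \emph{type} of a block consists of the color of its node and the letter $O$ or $C$. There are six types, and the blocks of a gadget have distinct types. Let $\Omega$ consist of the six types and a blank. A type of mass $\mu$ has probability $\mu(1+\zeta)/\tau$, and the blank has the remaining probability.

A copy is a pair $(y,\psi)$ with $y\in Y_i$ and $\psi\in\Omega^{R_i}$. To draw from $\nu$, choose a uniform class, a uniform variable in it, and independent coordinates of $\psi$. Fix a gadget $g$. A label $c$ is \emph{active} in $\psi$ if $\psi(c)$ is the type of a block of $g$. It is \emph{live} in $(\psi,F)$ if, moreover, item number $c$ of that block is outside $F$. At most $b$ active labels are not live.

Put $s=\lfloor\tau/b_g\rfloor-1$. For each constraint $\pi$ from $y$ to $z$, consider the lists
\[
((y,\psi_1),F_1),\ \dots,\ ((y,\psi_s),F_s),\ ((z,\psi_0),F_0)
\]
with every $F_j$ forbidden for $g$. Such a list is an element if, for every label $c$ of $y$, either $c$ is live in some $(\psi_j,F_j)$ with $j\ge1$, or $\pi(c)$ is live in $(\psi_0,F_0)$. This defines a $\tau$-lift. Both $\log n$ and the depth needed to construct it are $(\tau r\log N)^{O(1)}$.

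\smallskip
{\bf Proof of $(i)$.} Take a labeling $y\mapsto c_y$ that satisfies all constraints. In copy $(y,\psi)$, choose item number $c_y$ from every block of type $\psi(c_y)$. The condition defining an element, applied to $c=c_y$, shows that the element is covered. A block of mass $\mu$ is used with probability $\mu(1+\zeta)/\tau$. So the cover has weight $(1+\zeta)B/\tau$.

\smallskip
{\bf Proof of $(ii)$.} Suppose the copies failing $g$ have measure more than $\zeta$. For each such copy $i$, fix a forbidden set containing $T_i\cap V_g$. No list of these pairs is an element, because it would be uncovered.

Call a variable \emph{heavy} if its failing copies have conditional measure at least $\zeta/2$. Heavy variables have measure at least $\zeta/2$. So at least $\zeta l/4\ge\lceil8/\zeta\rceil$ classes have a fraction at least $\zeta/4$ of heavy variables. By Lemma \ref{lem:lc}, there are classes $Y_i,Y_j$ with $i<j$ such that at least a $\zeta^2/64$ fraction of their constraints join heavy variables.

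Labels are active independently with probability $q=b_g(1+\zeta)/\tau$, and
\[
qs\ge(1+\zeta)(1-2b/\tau)\ge1+\zeta/2 .
\]
For a heavy $y\in Y_i$, apply Lemma \ref{lem:int} to the sets of inactive labels of its failing copies. For a suitable $t=\tau^{O(1)}$ we get $s$ failing copies, not necessarily distinct, with fewer than $t$ common inactive labels. Let $K_y$ be the set of labels live in none of these $s$ pairs. Then $|K_y|<t':=t+sb$.

Fix a heavy $z\in Y_j$, and consider the sets $\pi(K_y)$ for the constraints from heavy $y\in Y_i$ to $z$. None of them is entirely live in a failing copy of $z$, since that would give an uncovered element. In particular they are nonempty. Put
\[
M=(b+1)\big\lceil q^{-t'}\ln(4(b+1)/\zeta)\big\rceil=2^{\tau^{O(1)}}.
\]
Suppose $M$ of these sets are pairwise disjoint, and split them into $b+1$ equal groups. With probability at least $1-\zeta/4$ over $\psi_0$, each group contains an entirely active set. In that case one of the sets is entirely live, whatever the forbidden set is. This contradicts the heaviness of $z$.

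The union of a maximal disjoint subfamily therefore has at most $Mt'$ labels and meets every $\pi(K_y)$. Label $z$ at random from this union, and label each heavy $y$ at random from $K_y$. The expected fraction of satisfied constraints between $Y_i$ and $Y_j$ is at least $\zeta^2/(64Mt'^2)$. This number does not depend on $\sigma$ or $r$. Choosing $\sigma$ smaller than it, for each of the four ranks, contradicts Lemma \ref{lem:lc}.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $0<\gamma\le1$. Suppose a parallel algorithm, given $\tau$ and a $\tau$-SNC instance, finds a cover of weight at most $(\tau+\tau^{1-\gamma})\OPT$ on $2^{(\tau\log n)^{O(1)}}$ machines.

$(i)$ If it uses $2^{\tau^{O(1)}}(\log n)^{O(1)}$ rounds, then every language in {\rm P} has circuits of depth $2^{(\log\log N)^{O(1)}}$.

$(ii)$ If it uses $L^{o(1)}2^{\tau^{O(1)}}(\log n)^{O(1)}$ rounds, then every language in {\rm P} has circuits of depth $N^{o(1)}$.
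\end{theorem}

\begin{proof}
Take $\tau=\lceil(8b/\zeta)^{1/\gamma}\rceil$, so that the ratio is at most $(1+\zeta)\tau$. Run the algorithm on the lift of Lemma \ref{lem:lift}. If some copy defines an $\varepsilon_0$-run, apply the decoder, which returns $\Psi(x)$. Otherwise output $1$ exactly when the cover has weight at most $(1+3\zeta)B$.

The second branch is also correct. If $\Psi(x)=1$, the weight is at most $(1+\zeta)^2B\le(1+3\zeta)B$. If $\Psi(x)=0$ and the weight is at most $(1+3\zeta)B$, then Lemmas \ref{lem:lift} and \ref{lem:cost} put us in the first branch.

The reduction, each round, and the final tests all have depth $2^{(\log\log N)^{O(1)}}$. The quantity $2^{\tau^{O(1)}}(\log n)^{O(1)}$ satisfies the same bound, which proves $(i)$. Part $(ii)$ follows because $L\le N^{O(1)}$ by Lemma \ref{lem:snc}.
\end{proof}

The reduction knows the times of the elements. Hence both theorems hold even if the algorithm is given a valid elimination order.

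\section{Construction of robust networks}\label{sec:net}

We now prove Lemma \ref{lem:net}. We use the standard fact that unique decoding of Reed--Solomon codes reduces to linear algebra. It therefore has circuits of polynomial size and of depth polylogarithmic in the length of the word.

\subsection{From long symbols to bits}

\begin{lemma}\label{lem:bits}
Suppose $\Psi$ has an $\varepsilon$-robust network whose symbols have at most $2^\lambda$ bits and whose node functions have circuits of size $2^\lambda$ and depth $\lambda$, where $2\le\lambda\le(\log N)^{O(1)}$. Then $\Psi$ has an $\varepsilon\lambda^{-O(1)}$-robust Boolean network whose depth is larger by a factor $\lambda^{O(1)}$.
\end{lemma}

\begin{proof}
Take $m=\Theta(\lambda)$ sufficiently large and a prime $p=\Theta(m^3)$ with $p\ge c_0m^3$. A polynomial $P$ on $\F_p^m$ of degree at most $m$ \emph{represents} the symbol whose bits record which of the first points of $\{0,1\}^m$ have $P\ne0$.

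A node function can be computed from the values on $\{0,1\}^m$ of polynomials representing its inputs. This takes $O(\lambda)$ operations on vectors of length $2^m$, each a sum, an affine map or a coordinatewise product: raise the inputs to the power $p-1$, then follow the circuit layer by layer.

These operations can be performed on polynomials. To apply a matrix to the values of $P$ on $\{0,1\}^m$, let $G(z,y)$ be the multilinear extension of the matrix, and sum $G(z,y)P(y)$ over $y\in\{0,1\}^m$ one variable at a time. The result is multilinear. We apply the identity matrix in this way to the inputs and after every product. We get a sequence of $m^{O(1)}$ polynomials of degree at most $4m$ in at most $2m$ variables. Each value of each polynomial is a fixed quadratic expression in at most two values of earlier ones. The last polynomial is multilinear and represents the output.

Replace every node by a \emph{module} of three parts.
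\begin{enumerate}
\item Each polynomial in the sequence has a table with one node per point. Below each such node is a $p$-ary tree with one leaf per pair of directions. A leaf recovers the two required values by interpolation from $4m+1$ other points on lines in those directions. It outputs the indicator vector of the resulting field element. Inner nodes average their children, and the table entry is the position of the largest average.
\item Let $f$ be the last table. One more averaging tree, with a leaf for each line, computes $e(f)$ for degree $m$.
\item The output table copies $f$ if this estimate is at most $\beta/(4c_0)$, where $\beta=1/(100m)$. Otherwise it is zero.
\end{enumerate}
The module of a source is just an output table of sources, holding the multilinear extension of its symbol. Every symbol in an averaging tree is interpreted as a vector with entries in $[0,1]$. The error at the root, in any coordinate, is then at most the sum over the levels of the fraction of faulty nodes.

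A \emph{stage} is a table, one level of all the trees below a table, or one level of the tree in part 2. There are $m^{O(1)}$ stages. Give the module of $u$ weight $\omega(u)+\sum_{u\to v}\omega(v)$, divided equally among its stages and equally within each stage. This increases the total weight by a constant factor. A module is \emph{sound} if each stage has at most an $\eta$ fraction of faulty nodes, where $\eta$ is a sufficiently small constant multiple of $\beta/m$.

In a sound module, the estimate of $e(f)$ has error $O(m\eta)$. By Lemma \ref{lem:ldt}, the output table is $\beta$-close to a polynomial of degree at most $m$, whatever the input tables are.

Suppose in addition that the input tables are $\beta$-close to such polynomials. We show by induction that every table is $O(m\eta)$-close to the intended polynomial. For each point, at least a fraction $1-2(4m+1)\beta\ge0.9$ of the leaves read only correct values. By Markov's inequality, the tree has error at most $1/4$ at all but an $O(m\eta)$ fraction of the points. This gives the induction step. In particular $f$ passes the test in part 3, and the output represents the correct symbol.

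Define a run of the original network by decoding each output table, using the plurality over all interpolating lines. This is a shallow computation. A node is not faulty if its module and those of its in-neighbors are sound. So the faulty weight is at most the weight of the unsound modules, which is at most $m^{O(1)}$ times the faulty weight in the modules.

Finally, each node of a module has a circuit of size $m^{O(1)}$. Replace it by that circuit, padded to a common size, and divide its weight equally among the gates. This loses another factor $m^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}$(i)$]
A symbol assigns a value to every gate of the given circuit. Its \emph{progress} is the number of initial layers on which it is correct, which can be computed from $x$ in depth $O(\log N)$. Each node has a private source holding $x$. It takes the incoming assignment of largest progress (all zeros if there is none) and recomputes each gate from its predecessors. This increases the progress until all gates are correct.

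Take a complete binary tree with between $2(D+1)$ and $4(D+1)$ leaves. A vertex $z$ at depth $j$ has two nodes $a_z,b_z$. These nodes and their sources each have weight $2^{-j}$. A leaf has the arc $a_z\to b_z$. A vertex with children $z_0,z_1$ has the arcs
\[
a_z\to a_{z_0},\quad a_z\to a_{z_1},\quad b_{z_0}\to a_{z_1},\quad b_{z_0}\to b_z,\quad b_{z_1}\to b_z .
\]
The network has depth $O(D)$ and total weight $O(\log N)$.

If the faulty weight is at most $1/2$, then at least half of the leaves have no fault at themselves or at an ancestor. By induction on the tree, one fault-free path visits all those leaves. Some symbol is therefore entirely correct, and the decoder finds it. Apply Lemma \ref{lem:bits} with $\lambda=O(\log N)$.
\end{proof}

\subsection{Encoding a partial computation}

For part $(ii)$ we need symbols of only $(\log N)^{O(1)}$ bits, so a partial computation must be spread over many nodes.

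Write the tableau of a polynomial-time one-tape machine row by row as $c_0,c_1,\dots$, with end markers and with the halting configuration repeated. Let the row length $W=N^{O(1)}$ be a power of two exceeding $N+2$ and the running time plus two. The first two rows are shallow functions of $x$, and
\begin{equation}\label{eq:rec}
c_i=\Phi(c_{i-W-1},c_{i-W},c_{i-W+1})\qquad(i\ge2W).
\end{equation}
Put $H=W^2$ and $2^d=8H$. We work over $\F=\F_p$ for a prime $p=d^{O(1)}$ chosen below. The local rule $\Phi$ is a polynomial of degree less than some constant $k$.

For a \emph{step} $0\le\ell<H$, let $m_\ell\in\F^{2H}$ be the indicator of the first $2W+\ell$ coordinates. With $\circ$ denoting the coordinatewise product, define a vector with four quarters,
\[
a_\ell=(\mathbf 1,\ m_\ell,\ m_\ell\circ c,\ \mathbf 0)\in V:=(\F^2)^{\otimes d}.
\]
Regard $V^{\otimes j}$ as the $d$-th tensor power of $(\F^2)^{\otimes j}$, with one factor for each bit position. For $t\in V^{\otimes j}$, put $\hat t(U_1,\dots,U_d)=\langle t,U_1\otimes\dots\otimes U_d\rangle$. Step $\ell$ is encoded by $P_\ell=\widehat{a_\ell^{\otimes k}}$, a polynomial of degree $d$ on $\mathcal U=\F^{d2^k}$.

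\begin{lemma}\label{lem:local}
For some $q=d^{O(1)}$ independent of $p$, the following hold.

$(i)$ For $\ell<H-1$, the value $P_{\ell+1}(U)$ is a fixed function of the values of $P_\ell$ at $q$ points that depend only on $U$.

$(ii)$ There is a test that reads a polynomial $P$ of degree at most $d$ at $q$ random points, chosen independently of $\ell$ and $x$. It also uses $\ell$ and one field element that is a shallow function of $x$ and its randomness. It always accepts $P_\ell$ and always rejects the zero polynomial. It rejects any $P\ne P_\ell$ with probability at least $1-dk/p$.

Both computations have size $d^{O(1)}$ and depth $(\log d)^{O(1)}$.
\end{lemma}

\begin{proof}
Call a linear map between bounded tensor powers of $V$ \emph{simple} if it is a sum of $d^{O(1)}$ maps that act separately on the $d$ bit positions. If $A$ is simple, a value of $\widehat{At}$ is a sum of $d^{O(1)}$ values of $\hat t$, at points independent of $t$. Sums, compositions and tensor products of boundedly many simple maps are simple.

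The following maps are simple: summing all coordinates; keeping the coordinates with prescribed bits; moving one quarter to another; the coordinatewise product $V^{\otimes j}\to V$; and shifting a quarter by $\pm2^j$. The last needs one term for each length of the carry. Consequently, if the first quarter of $a$ is $\mathbf 1$, then any fixed coordinatewise polynomial of degree at most $k$ in simple images of $a$ is a simple image of $a^{\otimes k}$.

For $(i)$, the vector $m_{\ell+1}$ is the shift of $m_\ell$ with a $1$ inserted, so it is a simple image of $a_\ell$. The next tableau entry is
\[
v=\sum_{i\ge2W}(m_{\ell+1}-m_\ell)_i\,\Phi(c_{i-W-1},c_{i-W},c_{i-W+1}).
\]
Here $c$ may be replaced by $m_\ell\circ c$, so $v$ is a simple image of $a_\ell^{\otimes k}$. We have $a_{\ell+1}=(A+vA')a_\ell$ for simple maps $A,A'$ independent of $\ell$. Expanding $(A+vA')^{\otimes k}$ proves $(i)$.

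For $(ii)$, check each of the following identities at a random point.
\begin{enumerate}
\item $P$ is additive in each $U_j$. Over a prime field this means $P=\hat t$ for some $t\in V^{\otimes k}$.
\item $t=a^{\otimes k}$, where $a$ is obtained from $t$ by fixing the last $k-1$ indices at $0$. For this, compare $\hat t$ at $U_j=z_j^1\otimes\dots\otimes z_j^k$ with $\prod_{i=1}^k\hat a(z^i)$. Also check directly that coordinate $0$ of $a$ is $1$.
\item The first, second and fourth quarters of $a$ are $\mathbf 1$, $m_\ell$ and $\mathbf 0$. The third quarter $c'$ begins with the first two rows of the tableau.
\item $(\mathbf 1-m_\ell)\circ c'=0$, and $(m_\ell)_i\big(c'_i-\Phi(c'_{i-W-1},c'_{i-W},c'_{i-W+1})\big)=0$ for $i\ge2W$. Here $m_\ell$ is read from $a$.
\end{enumerate}
Items 3 and 4 compare simple images of $t$ with known vectors. The value $\hat m_\ell(z)$ is a sum of at most $d$ products determined by the bits of $2W+\ell$. Only the value for the first two rows depends on $x$. By \eqref{eq:rec}, all identities hold exactly when $P=P_\ell$. Otherwise the first false one is a nonzero polynomial identity of degree at most $dk$, and the Schwartz--Zippel lemma applies.
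\end{proof}

Choose $p\ge\max\{c_0d^3,100dk(2q+1)\}$. A \emph{probe} at $U\in\mathcal U$ consists of a uniform line and a random curve of degree at most $2q+1$. At $2q+1$ fixed parameters, the curve passes through $U$, the points in Lemma \ref{lem:local}$(i)$, and the points of one random test. At one more parameter it passes through a uniform point. The probe reads the whole line, and it reads the curve outside the first $2q+1$ parameters. Every point read is uniformly distributed. Put
\[
\theta_2=1/100,\qquad\theta_1=\theta_2/(4c_0),\qquad\theta_0=\theta_1/(4c_0).
\]

\begin{lemma}\label{lem:probe}
There are a constant $\eta>0$, a fixed list of $d^{O(1)}$ probes at each $U$, and two tests, numbered $j=0,1$, with the following property. For every $f\colon\mathcal U\to\F$, every $\ell$ and every $x$, the statements below hold for all but a $d^{-2}$ fraction of the points $U$, even if any $\eta$ fraction of the values read is altered.
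\begin{enumerate}
\item Test $j$ accepts if $f$ is $\theta_j$-close to $P_\ell$, and rejects if $f$ is not $\theta_{j+1}$-close to $P_\ell$.
\item If $f$ is $\theta_2$-close to $P_\ell$, then $P_\ell(U)$ and, for $\ell<H-1$, $P_{\ell+1}(U)$ are recovered from the values read.
\end{enumerate}
The computations have size $d^{O(1)}$ and depth $(\log d)^{O(1)}$. Both tests reject if all values read are zero.
\end{lemma}

\begin{proof}
Choose $S$ independent probes at each $U$. Suppose $f$ is $\theta_2$-close to a polynomial $P$ of degree at most $d$. Call a curve \emph{good} if $f=P$ on at least $9/10$ of its read points and its test gives the right verdict on $P$. By Markov's inequality and Lemma \ref{lem:local}, a curve is good with probability at least $0.89$.

Call $U$ \emph{typical} if the average over its lines estimates $e(f)$ within $\theta_0/2$ and, when $P$ exists, at least $0.85S$ of its curves are good. By Hoeffding's inequality, the probability that more than a $d^{-2}$ fraction of points is atypical is at most
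\[
2^{|\mathcal U|}\big(4e^{-S\theta_0^2/2}\big)^{|\mathcal U|/d^2}.
\]
There are at most $(4p)^{|\mathcal U|}$ triples $(f,\ell,x)$. So for some $S=O(d^2\log p)$, one choice of probes works for all triples. Fix it.

Let $U$ be typical and let $\eta$ be small enough. After the alterations, the estimate $\tilde e$ of $e(f)$ has error at most $\theta_0$. If $P$ exists, a majority of the curves are good and have at most $1/5$ of their values wrong, so Reed--Solomon decoding recovers $P$ on them. Taking majorities proves item 2.

Test $j$ accepts if $\tilde e\le2\theta_j$ and a majority of the curves decode and pass their tests. By Lemma \ref{lem:ldt}, it accepts when $f$ is $\theta_j$-close to $P_\ell$. Conversely, acceptance gives $\Delta(f)\le3c_0\theta_j\le\theta_{j+1}$. Then $P$ exists, and the majority verdict shows $P=P_\ell$.
\end{proof}

\subsection{A network with short symbols}

For a step $s$, let $\dn s$ be the set of numbers obtained by clearing any number of its lowest bits. It contains $s$ and $0$. If bit $j<\log_2H$ of $s$ is $0$, let $s^{(j)}$ be obtained by setting that bit and clearing the lower ones. Let $\up s$ be the set of these numbers. They increase with $j$, and for $s<H-1$ the smallest is $s+1$.

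Take the graph of Lemma \ref{lem:dag}, and call in-neighbors in it \emph{parents}. For each vertex $A$ and each $U\in\mathcal U$, create a node $(A,U)$, called a \emph{cell}. Its symbol is a list of at most $2d$ pairs (step, field element). In a run, let $f_{A,\ell}(U)$ be the first value that this cell lists for step $\ell$, or $0$ if there is none.

The cell reads, in each parent, the cells at all points of the probes at $U$. It does so through a complete binary tree whose leaves copy those symbols and whose inner nodes concatenate. All trees are padded to the same size. A private source supplies $P_0(U)$ and the $x$-dependent values for the tests. The cell, its source, and each level of its tree have total weight $1$ each, divided equally within a level. The cell computes as follows.
\begin{enumerate}
\item Find the largest $s^*$ such that, for every nonzero $\ell\in\dn s^*$, the table of step $\ell$ in some parent passes test $0$.
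\item List $(0,P_0(U))$. For each nonzero $\ell\in\dn s^*\cup\up s^*$, look for a parent whose table of step $\ell$ or $\ell-1$ passes test $1$. If there is one, list $\ell$ with the value of $P_\ell(U)$ recovered from the first such table.
\end{enumerate}
A step occurring in none of the lists read fails both tests. So only $d^{O(1)}$ steps need to be examined, and the cell has a circuit of size $d^{O(1)}$ and depth $(\log d)^{O(1)}$.

Different cells of one vertex may find different values of $s^*$. The two thresholds and the stored roundings make this harmless, as we now show.

A cell is \emph{sound} if the faulty weight among itself, its source and its tree is below a sufficiently small constant. Then the cell and its source are not faulty. Also, at most an $\eta$ fraction of the symbols it reads from each parent is altered, since a tree node of weight $\xi$ carries a $\xi$ fraction of the leaves. A vertex is \emph{good} if all but a $\theta_0/2$ fraction of its cells are sound. A vertex $A$ is \emph{$s$-solid} if $f_{A,\ell}$ is $\theta_0$-close to $P_\ell$ for every $\ell\in\dn s$. Every good vertex is $0$-solid.

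\begin{lemma}\label{lem:step}
If a good vertex has an $s$-solid parent and $s<H-1$, then it is $s'$-solid for some $s'>s$.
\end{lemma}

\begin{proof}
Let $s'$ be the largest member of $\up s$ whose table in some parent is $\theta_1$-close to $P_{s'}$. If there is none, let $s'=s+1$. Write $s'=s^{(j')}$.

Consider a sound cell at which Lemma \ref{lem:probe} applies to the parents' tables of steps $\ell$ and $\ell-1$, for all nonzero $\ell\in\dn s\cup\up s$. There are $O(d)$ such tables. So we have excluded at most a fraction $\theta_0/2+O(1/d)\le\theta_0$ of the cells.

The solid parent ensures $s^*\ge s$. If $s^*>s$, let $j$ be the highest bit where they differ. Then $s^{(j)}\in\dn s^*$, so its table in some parent passes test $0$ and is $\theta_1$-close to $P_{s^{(j)}}$. Hence $j\le j'$. In all cases $s^*$ agrees with $s$ above bit $j'$, and therefore
\[
\dn s'\subseteq\dn s^*\cup\up s^*.
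\]
Also $\dn s'\subseteq\dn s\cup\{s'\}$. Thus for each nonzero $\ell\in\dn s'$, some parent has a table of step $\ell$ or $\ell-1$ that is $\theta_1$-close to the correct polynomial, and it passes test $1$. Any such table that passes test $1$ is $\theta_2$-close to the correct polynomial. So the cell lists $P_\ell(U)$ for every $\ell\in\dn s'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}$(ii)$]
A cell, its source and its tree have total weight $O(\log d)$. So for some $\varepsilon=\Omega(1/\log d)$, in every $\varepsilon$-run all but a $c_1$ fraction of the vertices are good. Lemma \ref{lem:dag} gives a path of $H$ good vertices. By Lemma \ref{lem:step}, one of them is $(H-1)$-solid.

For each vertex $A$, the decoder treats $f_{A,H-1}$ as a corrupted copy of $P_{H-1}$. Each coordinate of $a_{H-1}$ is the value of $P_{H-1}$ at a fixed point. The decoder recovers it by Reed--Solomon decoding on every line through that point, followed by a plurality vote. It checks the resulting tableau against $x$ and \eqref{eq:rec}, and reads the answer from one that passes. This is a shallow computation, and it succeeds at the solid vertex.

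The network has $2^{(\log N)^{O(1)}}$ nodes and depth $N^{O(1)}$, and its sources are shallow functions of $x$. Apply Lemma \ref{lem:bits} with $\lambda=(\log\log N)^{O(1)}$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

Unless every problem in P has circuits of depth $N^{o(1)}$, the factor $L^2$ in the $(\tau+1)$-approximation of \cite{RZZ} cannot be replaced by $L^{o(1)}$. For ratio $(1+\varepsilon)\tau$ against the linear relaxation, within the resources of Theorem \ref{thm:lp}, even $L^\alpha$ with $\alpha<1$ would give a general speedup of circuits.

The case of fixed $\tau$ is not settled here. Our reduction needs a growing $\tau$ because the robustness in Lemma \ref{lem:net} tends to zero. For the same reason it does not reach ratio $(1+c)\tau$ with a constant $c>0$. Both questions lead to asking whether every problem in P has a Boolean network of constant robustness.

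\end{document}
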